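# The Limits of Closability in Two-Layer Sparse Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-support matrix factorization asks to recover two sparse factors from their product when the positions of their nonzero entries are known. Zheng, Riccietti and Gribonval proved that a combinatorial property of the supports, closability, makes the solution unique for every choice of nonzero values. We determine how far this condition can be improved, in terms of the numbers $a$ and $b$ of nonzero entries allowed per column in the two factors. If $\min(a,b)\le 2$, closability is also necessary. If $a=b=3$, it is not, and deciding uniqueness for all nonzero values is coNP-complete. In all remaining cases, the question is polynomially equivalent to the unsolvability of arbitrary polynomial systems over the ground field. Both hardness results hold even when each entry of the product is a sum of at most two terms. Finally, closable supports amplify errors at most exponentially, whereas some identifiable factors with three nonzero entries per row and column, all of order one, amplify them doubly exponentially.

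## 1. Introduction

The problem of *fixed-support matrix factorization* is to recover $\mathbf X$ and $\mathbf Y$ from

$$\mathbf Z=\mathbf X\mathbf Y^\top=\sum_{i=1}^r \mathbf X_i\mathbf Y_i^\top ,$$

knowing where the two factors may be nonzero. At best, they are determined up to scaling and permutation of their columns. Supports are usually chosen before any value is known, so one would like to recognize the supports that guarantee uniqueness *whatever the nonzero values are*. We call them *identifying*.

Zheng, Riccietti and Gribonval [1, §4.4] gave a sufficient condition. Some entries of $\mathbf Z$ involve a single term $\mathbf X_i\mathbf Y_i^\top$. Starting from these, one alternates between completing vanishing $2\times2$ minors and subtracting known terms from $\mathbf Z$. If this process reaches every entry of every term, the supports are *closable*, and closable supports are identifying. The same authors point out that their necessary and sufficient conditions do not match, and they list this gap and stability as directions for further work [1, §6].

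This paper shows for which column sparsities closability is already the exact answer, and what any exact answer must cost for the others.

### 1.1. Related work

**Fixed-support identifiability.** The closest work is [1], whose completion process builds on the connectivity criterion for rank-one matrix completion [4]. If entries inside the prescribed supports may vanish, uniqueness of all decompositions holds exactly when the rank-one supports are disjoint ([1, §5.1], see also [2]). For nonzero values, we know of no earlier converse to the closability theorem and no earlier lower bound.

**Hardness of approximation.** Le, Riccietti and Gribonval [3] proved that finding a best fixed-support approximation of a given matrix is NP-hard. Their problem has numerical data in its input. Ours concerns uniqueness, and its input consists of the supports alone.

**Pattern matrices.** In linear control theory, controllability for all nonzero values is characterized by a propagation process called zero forcing [5]. Products of patterns are harder to handle, and [6] obtains only a sufficient condition when they occur. The minimum rank of a pattern is known to reflect matroid representability and to depend on the field [7, 8]. Our results locate the transition between these two behaviors for identifiability.

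**Borrowed tools.** Studying uniqueness through rank-two differences is part of the lifting method [9]. The rank computation in Appendix B is the standard one for gain graphs [10]. Encoding arithmetic by collinearity goes back to von Staudt and underlies the theorems of Mnëv [11] and Shor [12]. Repeated squaring is a classical source of doubly exponential bounds [13].

### 1.2. Contributions

We first reduce identifiability to the cancellation of matrices of rank at most two (Proposition 2.5). For narrow supports, cancellations are circulations in a graph. For $3\times3$ supports, they are flows with unknown multiplicative gains. One more row allows them to express addition as well.

**Summary.**

1. Closability is necessary and sufficient when no rank-one support contains a $3\times3$ rectangle (Theorem 3.1). A single $3\times 3$ support breaks this (Example 3.3).
2. We classify the complexity of recognizing identifying supports for every pair of column sparsities (Theorem 4.1). There are exactly three regimes.
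3. Closable supports have at worst exponential conditioning, and this is attained. Identifying supports with three nonzero entries per row and column can have doubly exponential conditioning (Theorem 5.1).

Section 2 sets up the problem, and Sections 3 to 5 treat these three points in order. The longer proofs are in the appendices.

## 2. Problem formulation

### 2.1. Notations

Throughout, $\mathbb K$ is $\mathbb Q$, $\mathbb R$ or $\mathbb C$; the setting of [1] is $\mathbb C$. On $\mathbb K^2$ we use the bilinear form $\langle p,q\rangle=p_1q_1+p_2q_2$. The norm $\|\cdot\|$ is the largest modulus of an entry.

A *cell* is a pair of a row index and a column index. A *line* is a row or a column. A *block*, or rank-one support, is a nonempty rectangle of cells $R\times L$. A matrix on a block is extended by zero when we form sums, but its zero rows and columns are always counted within the block.

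Let $\mathcal S=(S^1,\dots,S^r)$ be a tuple of blocks. Its *overlap* is the largest number of blocks containing one cell. A cell lying in exactly one block is *observable*. The tuple is *$k$-regular* if each block has at most $k$ rows and $k$ columns, and each line meets at most $k$ blocks. This says that both factors have at most $k$ nonzero entries per row and per column.

### 2.2. Identifying and closable supports

As in [1], $\Gamma_{\mathcal S}$ is the set of tuples $\mathcal C=(C^i)_{i=1}^r$ of matrices of rank at most one with $\operatorname{supp}C^i\subseteq S^i$. The subset $\Gamma^{(=)}_{\mathcal S}$ is defined by $\operatorname{supp}C^i=S^i$, and $\mathcal A(\mathcal C)=\sum_iC^i$.

**Definition 2.1 (Identifying tuple).** The tuple $\mathcal S$ is *identifying* over $\mathbb K$ if, whenever $\mathcal C\in\Gamma^{(=)}_{\mathcal S}$ and $\mathcal C'\in\Gamma_{\mathcal S}$ have the same sum, $\mathcal C'$ is a permutation of $\mathcal C$.

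This is the conclusion $\Gamma^{(=)}_{\mathcal S}\subseteq\mathcal U(\Gamma_{\mathcal S})$ of the closability theorem of [1]. A nonzero outer product determines its two vectors up to scaling. The definition therefore says that every pair $(\mathbf X,\mathbf Y)$ with exactly the prescribed supports is unique up to scaling and permutation.

**Definition 2.2 (Closable tuple [1]).** A pair $(i,c)$ with $c\in S^i$ becomes *known* by either of two rules:

- *across blocks:* $(j,c)$ is known for every $j\ne i$ with $c\in S^j$;
- *inside a block:* $c$ is a corner of a $2\times2$ rectangle in $S^i$, and $(i,c')$ is known for its three other corners $c'$.

Initially no pair is known, and the first rule applies to the observable cells. The tuple is *closable* if all pairs eventually become known.

Closability can clearly be tested in polynomial time.

### 2.3. Differences of two decompositions

**Definition 2.3 (Admissible matrix, ambiguity).** A matrix $D$ on a block $R\times L$ is *admissible* if $D_{kl}=\langle p_k,q_l\rangle$ for some **nonzero** vectors $p_k,q_l\in\mathbb K^2$. An *ambiguity* of $\mathcal S$ is a tuple of admissible matrices $D^i$ on the blocks $S^i$, not all zero, with $\sum_iD^i=0$.

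**Lemma 2.4.** *For a matrix $D$ on a block $S$, the following are equivalent:*

1. *$D$ is admissible;*
2. *$D=C-C'$, where $C$ and $C'$ are matrices on $S$ of rank at most one and $\operatorname{supp}C=S$;*
3. *$D=0$; or $D$ has rank one and does not have both a zero row and a zero column; or $D$ has rank two and no zero line.*

*Moreover, admissible matrices obey the* corner rule: *no $2\times2$ submatrix has exactly one nonzero entry.*

*Proof.* If $D=xy^\top-x'y'^\top$ with $x,y$ nowhere zero, take $p_k=(x_k,x'_k)$ and $q_l=(y_l,-y'_l)$. Conversely, let $D$ be admissible. As $\mathbb K$ is infinite, there are $u,v\in\mathbb K^2$ with $\langle u,v\rangle=1$ such that all $\langle p_k,u\rangle$ and $\langle v,q_l\rangle$ are nonzero. Put $C_{kl}=\langle p_k,u\rangle\langle v,q_l\rangle$. Then $C-D$ has rank at most one, because $uv^\top-I_2$ has rank one. Hence 1 and 2 are equivalent.

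If the $p_k$ span $\mathbb K^2$, no column of $D$ vanishes. If the $q_l$ span, no row vanishes. The rank is two when both families span, and one when exactly one does. When neither spans, $D$ is either zero or nowhere zero of rank one. So 1 implies 3.

For the converse, the zero matrix is given by $p_k=(1,0)$ and $q_l=(0,1)$. A matrix $xy^\top$ with $y$ nowhere zero is given by $p_k=(x_k,1)$ and $q_l=(y_l,0)$, and the transposed case is symmetric. In rank two, any rank factorization works.

Finally, if $D_{kl}=D_{k'l}=0$, then $p_k$ and $p_{k'}$ are proportional, so $D_{kl'}$ and $D_{k'l'}$ vanish together. ∎

**Proposition 2.5.** *A tuple is identifying if and only if it has no ambiguity.*

*Proof.* Two decompositions violating Definition 2.1 differ by an ambiguity. Conversely, Lemma 2.4 turns an ambiguity into distinct $\mathcal C\in\Gamma^{(=)}_{\mathcal S}$ and $\mathcal C'\in\Gamma_{\mathcal S}$ with the same sum. Suppose $C'^i=C^{\sigma(i)}$ for a permutation $\sigma$. Then $S^{\sigma(i)}\subseteq S^i$ for all $i$, and summing cardinalities gives equality. As $\sigma$ is not the identity, two blocks coincide. In that case take the all-ones matrix on every block, and replace two equal terms $J,J$ by $2J,0$. Either way, $\mathcal S$ is not identifying. ∎

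**Remark 2.6.** By induction and the corner rule, an ambiguity vanishes at every known pair. This recovers the theorem of [1] that closable tuples are identifying.

## 3. Necessity of closability

### 3.1. Blocks with a short side

**Theorem 3.1.** *Suppose that each block of $\mathcal S$ has at most two rows or at most two columns. Then $\mathcal S$ is identifying if and only if it is closable.*

In particular, this holds when one factor is 2-sparse by column and the other is arbitrary.

*Proof.* Suppose $\mathcal S$ is not closable. Let $U^i$ be the set of cells $c\in S^i$ for which $(i,c)$ never becomes known. These sets are not all empty. No cell lies in exactly one of them, and no $2\times2$ rectangle in $S^i$ contains exactly one cell of $U^i$.

We sort the blocks into two types. We describe them for a block with at most two rows; for the other blocks, exchange rows and columns.

- The block is *free* if it has one row, or if $U^i$ meets every column. By Lemma 2.4, every matrix with support $U^i$ is then admissible.
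- Otherwise the block is *paired*. It has two rows and some column misses $U^i$, so $U^i$ is a union of columns, which we call its pairs. A matrix vanishing outside $U^i$ and taking opposite values on each pair has the form $(1,-1)^\top y^\top$, so it is admissible.

Define a multigraph $H$ on $\bigcup_iU^i$ together with an extra vertex $\infty$. Each pair of each paired block is an edge. For each free block $S^i$ and each $c\in U^i$, there is an edge from $c$ to $\infty$. Every vertex other than $\infty$ has degree at least two.

Given a circulation on $H$, let $D^i_c$ be the flow leaving $c\in U^i$ along the edge that comes from block $i$, and let $D^i$ vanish outside $U^i$. Flow conservation gives $\sum_iD^i=0$, and the paired blocks receive admissible matrices.

If $H-\infty$ contains a cycle, possibly of length two, send a unit flow around it. The free blocks receive zero, so this is an ambiguity.

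Otherwise $H-\infty$ is a forest, and then $H$ has no bridge. Indeed, one side of a bridge would avoid $\infty$ and so be a tree, say on $t$ vertices. Their degrees in $H$ would sum to $2t-1<2t$, which is impossible. Thus every edge lies on a cycle. As $\mathbb K$ is infinite, some circulation is nonzero on every edge. Each free block then receives a matrix with support $U^i$, and we again have an ambiguity. ∎

### 3.2. A counterexample with one $3\times3$ block

A $3\times3$ block permits a deduction that completion never makes: a product of two unknown differences must vanish. We call the pair of blocks $\{1,2,3\}\times\{1,2,3\}$ and $\{1,2\}\times\{1,2,4\}$ a *gate*, and consider on it the matrices

$$N=\begin{pmatrix}u_1&u_2&0\\u_3&u_4&\alpha\\0&\beta&\gamma\end{pmatrix},\qquad W=\begin{pmatrix}-u_1&-u_2&\delta\\-u_3&-u_4&0\end{pmatrix}.$$

**Lemma 3.2.** *Suppose $N$ and $W$ are admissible.*

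1. *If $\delta=0$, then $\alpha\beta=0$.*
2. *If $\alpha=\beta=\gamma=0$, then $N=0$ and $W=0$.*

*Conversely, for all $\alpha,\beta\in\mathbb K$ there is such an admissible pair with $\gamma=1$ and $\delta=2\alpha\beta$.*

*Proof.* If $\delta=0$, then $W$ has a zero column, so $u_1u_4=u_2u_3$. Hence $0=\det N=-u_1\alpha\beta$. If $u_1=0$, the corner rule gives $u_3=0$ in $W$, and then $\alpha=0$ in $N$. This proves 1.

In case 2, $N$ has a zero row and a zero column, so $N=0$. The corner rule then gives $\delta=0$.

For the converse, take the following row vectors $p$ and column vectors $q$:

$$\begin{aligned}N:&\quad p=(1,0),\ (1,\alpha),\ (0,1);&& q=(1,0),\ (1,\beta),\ (0,1);\\ W:&\quad p=(1,2\alpha\beta),\ (1,0);&& q=(-1,0),\ (-1-\alpha\beta,\tfrac12),\ (0,1).\end{aligned}\tag{3.1}$$

They give $u_1=u_2=u_3=1$ and $u_4=1+\alpha\beta$. ∎

**Example 3.3.** Let $S^1,S^2$ be the gate, and add

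$$S^3=\{2,3,4\}\times\{3,5\},\qquad S^4=\{4,5\}\times\{3,6\},\qquad S^5=\{3,5\}\times\{2,6\}.$$

The array below lists the blocks containing each cell:

$$\begin{pmatrix}1,2&1,2&1&2&\cdot&\cdot\\1,2&1,2&1,3&2&3&\cdot\\1&1,5&1,3&\cdot&3&5\\ \cdot&\cdot&3,4&\cdot&3&4\\ \cdot&5&4&\cdot&\cdot&4,5\end{pmatrix}.$$

No $2\times2$ rectangle inside a block has three observable cells. So completion recovers nothing beyond the observable entries.

Nevertheless, the tuple is identifying. Consider admissible matrices summing to zero. By the corner rule in $S^3$, $S^4$ and $S^5$, their entries at $(2,3)$, $(3,3)$, $(4,3)$, $(5,6)$ and $(3,2)$ are all zero or all nonzero. Here $\delta=0$, so $\alpha\beta=0$ and they are all zero. By Lemma 3.2, all five matrices vanish.

## 4. Complexity of fixed-support identifiability

Let $\mathrm{ID}_{\mathbb K}(a,b)$ be the problem of deciding whether a tuple of blocks, each with at most $a$ rows and $b$ columns, is identifying over $\mathbb K$. Thus $\mathbf X$ is $a$-sparse by column and $\mathbf Y$ is $b$-sparse by column.

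Let $\forall\mathbb K$ be the class of problems that reduce in polynomial time to deciding that a system of integer polynomial equations has no solution over $\mathbb K$. For $\mathbb K=\mathbb R$, this is the usual class $\forall\mathbb R$.

**Theorem 4.1.** *The problem $\mathrm{ID}_{\mathbb K}(a,b)$ is:*

1. *equivalent to closability, and hence in P, if $\min(a,b)\le2$;*
2. *coNP-complete if $a=b=3$;*
3. *$\forall\mathbb K$-complete if $\min(a,b)\ge3$ and $\max(a,b)\ge4$.*

*Both hardness statements hold for overlap two, and the one in case 2 holds for 3-regular tuples.*

Overlap two is the smallest possible, since disjoint blocks are closable. Case 1 follows from Theorem 3.1. The rest of this section proves cases 2 and 3.

### 4.1. Connecting local constraints

An ambiguity may live on a few blocks and vanish elsewhere. A reduction must therefore force distant parts of an ambiguity to be nonzero together.

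A *gadget* is a tuple of overlap at most two in which some observable cells are designated as *ports*. A *state* is a choice of admissible matrices on its blocks whose sum vanishes outside the ports. A port is *on* if the sum is nonzero there, and *off* otherwise. We require that the only state with all ports off is zero.

For example, by Lemma 3.2 the gate is a gadget with ports $\alpha,\beta,\gamma$, whether or not $\delta$ is also a port.

**Lemma 4.2.** *Place gadgets on pairwise disjoint sets of lines, and partition their ports into classes. By adding $O(1)$ blocks per port, each of size at most $2\times3$, one obtains in polynomial time a tuple $\mathcal S$ of overlap at most two with the following properties.*

1. *$\mathcal S$ has an ambiguity if and only if the gadgets have states in which every class is entirely on or entirely off, and some class is on.*
2. *A line of a gadget meets one new block for each port on it. A new line meets at most three blocks.*

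The proof is in Appendix A.

### 4.2. Blocks of size $3\times3$

**Proposition 4.3.** *Deciding whether a 3-regular tuple of overlap two is identifying is coNP-hard.*

*Proof.* A *square* is the gadget consisting of one $2\times2$ block with four ports. By Lemma 2.4, its states are all the $2\times2$ matrices except those with exactly one nonzero entry.

Given a 3-CNF formula, create one class of ports for each literal and a further class $\mu$. Use the following gadgets:

- for each variable $x$, a gate whose ports $\alpha,\beta,\gamma$ lie in the classes $x,\bar x,\mu$, and in which $\delta$ is not a port;
- for each literal $y$, a square with ports in the classes $\mu,\mu,\mu,y$;
- for each clause $y_1\vee y_2\vee y_3$, a square with ports in the classes $\mu,y_1,y_2,y_3$.

Apply Lemma 4.2. On each line of a gate or a square, the number of blocks plus the number of ports is at most three. So the resulting tuple is 3-regular.

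Suppose it has an ambiguity. Some class is on, and the literal squares then force $\mu$ to be on. The gates prevent two opposite literals from both being on. The clause squares force some literal of each clause to be on. Hence the formula is satisfiable.

Conversely, given a satisfying assignment, give the value $1$ to the ports in $\mu$ and in the true literals, and $0$ to the other ports. This extends to a state of every gadget, using (3.1) for the gates. So there is an ambiguity. ∎

Unless NP = coNP, therefore, no sufficient condition with polynomial-size, efficiently checkable certificates can cover all identifying 3-regular tuples. This excludes every extension of Definition 2.2 by efficiently checkable rules that are applied polynomially many times.

The matching upper bound is not immediate, because an ambiguity is a solution of a nonlinear system.

**Proposition 4.4.** *For tuples in which no block contains a $3\times4$ or a $4\times3$ rectangle, deciding whether the tuple is identifying over $\mathbb K$ is in coNP.*

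The proof is in Appendix B. The two propositions give case 2 of Theorem 4.1.

**Remark 4.5.** The necessary conditions of [1, §4.3] are obtained by freezing one factor. No test of that kind detects an ambiguity in a tuple built by Lemma 4.2. If $\mathbf X$ is frozen, each difference has the form $xy^\top$ with $x$ nowhere zero, so it vanishes on every column containing an observable cell. All the links of Appendix A then carry zero, and every class is off. The same argument applies to $\mathbf Y$.

### 4.3. Blocks of size $4\times3$

**Theorem 4.6.** *From a system $F$ of integer polynomial equations, one can construct in polynomial time a tuple $\mathcal S_F$ of overlap two, with blocks of size at most $4\times3$, such that for each $\mathbb K$,*

$$\mathcal S_F\text{ is identifying over }\mathbb K\iff F\text{ has no solution over }\mathbb K .$$

The proof is in Appendix C. Together with transposition, it gives the hardness in case 3 of Theorem 4.1.

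For membership in $\forall\mathbb K$, write the existence of an ambiguity as a polynomial system in the vectors of Definition 2.3. Each requirement that a vector $w$ be nonzero becomes an equation $\sum_jw_jw_j'=1$ in new unknowns $w'_j$. This completes the proof of Theorem 4.1.

**Remark 4.7.** Taking $F=\{t^2+1=0\}$ gives supports that are identifying over $\mathbb R$ but not over $\mathbb C$. The recent preprints [15, 16] prove that no algorithm decides whether an integer polynomial has a rational zero. By that theorem, $\mathrm{ID}_{\mathbb Q}(4,3)$ is undecidable, although $\mathrm{ID}_{\mathbb Q}(3,3)$ is in coNP. Nothing else in this paper depends on [15, 16].

## 5. Stability

Rank-one completion by propagation can be unstable, and a better algorithm repairs this for a single rank-one matrix [14]. It is suggested in [1, §6] to carry such results over to sparse factorization. We give limits that apply to every algorithm.

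For $M\ge1$, let $\Gamma^M_{\mathcal S}$ consist of the tuples in $\Gamma^{(=)}_{\mathcal S}$ whose nonzero entries have modulus in $[1/M,M]$. This restriction excludes instability caused by very small or very large entries. Define

$$\kappa_M(\mathcal S)=\sup\left\{\frac{\|\mathcal C-\mathcal C'\|}{\|\mathcal A(\mathcal C)-\mathcal A(\mathcal C')\|}\ :\ \mathcal C\ne\mathcal C'\text{ in }\Gamma^M_{\mathcal S}\right\}.$$

**Theorem 5.1.**

1. *If $\mathcal S$ is closable with overlap $\omega$, then $\kappa_M(\mathcal S)\le\max(3M^2,\omega)^{\sum_i|S^i|}$.*
2. *For each $s\ge1$, there is a closable 2-regular tuple with $s+1$ blocks and $\kappa_{32}\ge2^s$.*
3. *For each $s\ge1$, there is a 3-regular tuple of overlap two with $O(s)$ blocks that is identifying over $\mathbb C$ and has $\kappa_{32}\ge2^{2^s+1}$. More precisely, two rational tuples in $\Gamma_{\mathcal S}^{32}$ are at distance at least $1$, while their sums differ in a single entry, by $2^{-2^s-1}$.*

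The proof is in Appendix D.

By Theorem 3.1, the bound in part 1 covers every identifying tuple in which no block contains a $3\times3$ rectangle. For fixed $M$, polynomially many bits of $\mathbf Z$ then determine the decomposition to constant accuracy. With $3\times3$ blocks, exponentially many bits can be necessary.

## 6. Conclusion

The closability theorem of [1] is optimal when one factor has at most two nonzero entries per column. Beyond that range, an exact criterion must solve a coNP-hard problem, and from size $4\times3$ on it must decide the solvability of arbitrary polynomial systems. We leave two questions open.

**Sparsity by row.** In Theorem 4.6, three rows of the left factor have unboundedly many nonzero entries. For 4-regular tuples, our results give coNP-hardness and membership in $\forall\mathbb K$, but not the exact complexity.

**Recovery.** Our lower bounds concern certifying uniqueness and tolerating noise. They do not exclude a polynomial-time algorithm that recovers the factors from exact data under the promise that the supports are identifying.

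## Appendix A. Proof of Lemma 4.2

A *splitter* is a $2\times3$ block on new lines, with three *terminals* at the starred cells of

$$\begin{pmatrix}*&*&0\\0&0&*\end{pmatrix}.$$

Its other cells will remain observable.

A *link* between cells $(k,l)$ and $(k',l')$, where $k\ne k'$ and $l\ne l'$, uses a new row $\rho$ and a new column $\lambda$. It consists of the two blocks

$$\{k,\rho\}\times\{l,\lambda\},\qquad\{\rho,k'\}\times\{\lambda,l'\}.$$

They share only the middle cell $(\rho,\lambda)$. The only existing cells they cover are the two ends, and their four remaining cells are observable.

For a class with ports $\pi_1,\dots,\pi_t$, take $t$ splitters. Link the second terminal of splitter $j$ to $\pi_j$. For $j<t$, link its third terminal to the first terminal of splitter $j+1$. Cover the two unused terminals by $1\times1$ blocks. Every port, terminal and middle cell now lies in exactly two blocks. The overlap bound and property 2 follow directly.

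Consider an ambiguity. It restricts to a state of each gadget, since the new blocks cover no gadget cell other than a port. By the corner rule, the three terminal entries of a splitter vanish together, and so do the two non-observable entries of a link block. Entries sharing a cell are opposite. So within a class, the ports and all non-observable entries of the added blocks are all zero or all nonzero. If every class were off, the added blocks and all the gadgets would carry zero. Hence some class is on.

Conversely, take states as in property 1. For a class that is off, put zero on its added blocks. For a class that is on, choose any $\varepsilon\ne0$ and put:

- $\varepsilon$ at the terminals of each splitter, and $-\varepsilon$ in the $1\times1$ blocks;
- $\varepsilon$ and $-\varepsilon$ at the middle cell in the two blocks of each link;
- at each end of a link, the opposite of the value already there.

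These matrices are admissible by Lemma 2.4, and the total sum is zero. ∎

## Appendix B. Proof of Proposition 4.4

We show that the existence of an ambiguity is in NP. Each block either has a side of length at most two or is $3\times3$.

### B.1. One linear relation per block

A *relation* on a nonempty set $J$ of rows, or of columns, asserts that some combination of these lines vanishes with all coefficients nonzero. A *description* of a matrix on a block $R\times L$ gives its exact support $U$ and at most one relation, chosen from this list:

- $U$ is empty, and there is no relation.
- $U$ meets every line, the block has a side of length at most two, and there is no relation.
- $U$ meets every line, the block is $3\times3$, and there is a relation on some set of rows.
- $U=R'\times L'$ is nonempty, with $R'=R$ or $L'=L$, and $\min(|R'|,|L'|)\le2$. If the minimum is one, there is no relation. Otherwise there is a relation on the two rows of $U$ or on its two columns.

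By Lemma 2.4, every matrix satisfying a description is admissible.

Conversely, every admissible matrix has a description. This is clear if it is zero or has no zero line. Otherwise, up to transposition, it has a zero row. It then has rank one and support $R'\times L$ with $|R'|<|R|$. If $|R'|\ge3$ and $|L|\ge3$, the block would contain a $4\times3$ rectangle. So the last item applies.

Guess a description for every block, with the supports not all empty. Let $d$ list the entries on these supports, and let $v=(v_1,\dots,v_n)$ list the coefficients of the relations. The cell equations $\sum_iD^i_c=0$ and the relations form a system

$$A(v)\,d=0,$$

which must be solved with $v$ and $d$ nowhere zero. Each entry of $d$ occurs in one cell equation and in at most one scalar equation of a relation. Thus **each column of $A(v)$ has an entry $1$ and at most one other nonzero entry, which is some $v_j$.**

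### B.2. Reduction to monomial conditions

Fix a nowhere-zero $v$. As $\mathbb K$ is infinite, the kernel of $A(v)$ contains a nowhere-zero vector if and only if no coordinate vanishes on the whole kernel. Equivalently, deleting any one column leaves the rank unchanged.

Let $A'$ be $A(v)$, or $A(v)$ with one column deleted. Form a multigraph whose vertices are the rows of $A'$ and whose edges are its columns with two nonzero entries. The equations for a left kernel vector $w$ are $w_f=-v_jw_g$ for each edge $fg$, and $w_f=0$ for each column whose only nonzero entry is in row $f$.

On a connected component, a spanning tree determines $w$ from its value at one vertex. That value can be nonzero exactly when the component has no single-entry column and each non-tree edge satisfies an identity

$$(-1)^{b}\prod_jv_j^{e_j}=1.$$

The bit $b$ and the integer vector $e$ are read from the cycle that the edge closes, so they have polynomial size. The rank of $A'$ is its number of rows minus the number of components on which $w$ can be nonzero.

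Doing this for every $A'$ gives a polynomial-size list of signed monomials $m_t(v)=(-1)^{b_t}v^{e_t}$. All the ranks are computable in polynomial time from the set

$$T=\{t: m_t(v)=1\}.$$

Guess $T$ and check the rank conditions. It remains to certify that some nowhere-zero $v$ produces exactly this set.

### B.3. Certifying the monomial conditions

Over $\mathbb R$ or $\mathbb Q$, guess the signs of the $v_j$ and write $|v_j|=2^{\theta_j}$. Then $m_t(v)=1$ if and only if its sign is positive and $e_t\cdot\theta=0$. After checking the signs, we are left with homogeneous linear equations and non-equations with integer coefficients. They are solvable exactly when no form required to be nonzero lies in the span of the forms required to vanish. Gaussian elimination checks this. If they are solvable, they have an integer solution $\theta$, so $v$ can be taken rational.

Over $\mathbb C$, write $v_j=\exp(2\pi\mathrm i\,\theta_j+\theta_j')$ with $\theta,\theta'$ real. Then $m_t(v)=1$ if and only if

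$$e_t\cdot\theta+b_t/2\in\mathbb Z\quad\text{and}\quad e_t\cdot\theta'=0.$$

For small $\eta>0$, replacing $(\theta,\theta')$ by $(\theta+\eta\theta',0)$ leaves $T$ unchanged. So we may assume $\theta'=0$ and $\theta\in[0,1]^n$. Guess the polynomially bounded integers $n_t=\lfloor e_t\cdot\theta+b_t/2\rfloor$. The conditions become

$$e_t\cdot\theta+b_t/2=n_t\quad(t\in T),\qquad n_t<e_t\cdot\theta+b_t/2<n_t+1\quad(t\notin T).$$

Linear programming checks their feasibility in polynomial time. ∎

## Appendix C. Proof of Theorem 4.6

### C.1. Equations with nonzero unknowns

Introducing unknowns for intermediate results turns $F$, in polynomial time, into equations of the forms $w_i=1$, $w_i=w_j+w_k$ and $w_i=w_jw_k$. The condition $w_i=0$ is written $w_i=w_i+w_i$.

Take a new unknown $t$ and put $W_i=w_i+t$. The three forms become

$$W_i=t+1,\qquad W_i+t=W_j+W_k,\qquad W_jW_k+t^2+t=W_i+t(W_j+W_k).$$

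Both sides of each equation are built from $1$, $t$ and the $W_i$ by sums and products. Introduce unknowns for these intermediate results too, put $z_0=1$, and write equalities as $z_i=z_jz_0$. We obtain a system

$$z_0=1,\qquad z_i=z_j+z_k,\qquad z_i=z_jz_k\qquad\text{(for listed triples of indices).}\tag{C.1}$$

Any solution of (C.1) gives a solution of $F$. Conversely, fix a solution of $F$. Each $z_i$ is then a polynomial in $t$ with positive leading coefficient, so some rational $t$ makes all of them nonzero. Thus $F$ is solvable if and only if (C.1) has a nowhere-zero solution.

### C.2. Points with prescribed supports

A *configuration* is a finite set of points $P$, each with a nonempty set $\sigma(P)\subseteq\{1,2,3\}$, together with a list of triples of points. In each triple, the three sets must cover $\{1,2,3\}$. A *realization* assigns to each $P$ a vector $\xi_P\in\mathbb K^3$ with support exactly $\sigma(P)$, so that each listed triple is linearly dependent.

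We encode (C.1) by a von Staudt construction. Take points $E_1,E_2$, points $X_i,Y_i,H_i$ for each unknown, and a point $Q$ for each sum equation. Prescribe their supports so that, up to scaling each vector, they read

$$E_1=(1,0,0),\qquad E_2=(0,1,0),\qquad Q=(f,g,1),$$
$$X_i=(x_i,0,1),\qquad Y_i=(0,y_i,1),\qquad H_i=(h_i,-1,0),$$

with all letters nonzero. We list the following triples. The last column comes from expanding the determinants.

| For each | Triples | Dependence means |
|---|---|---|
| index $i$ | $(X_i,Y_i,H_0)$, $(X_i,Y_0,H_i)$ | $x_i=y_ih_0$, $x_i=y_0h_i$ |
| $z_i=z_jz_k$ | $(X_i,Y_j,H_k)$ | $x_i=y_jh_k$ |
| $z_i=z_j+z_k$ | $(Q,X_j,E_2)$, $(Q,Y_k,E_1)$, $(Q,X_i,H_0)$ | $f=x_j$, $g=y_k$, $x_i=f+h_0g$ |

In a realization, rescale the first two coordinates so that $x_0=y_0=1$. Then $h_0=1$ and $x_i=y_i=h_i$, and these values form a nowhere-zero solution of (C.1). Conversely, such a solution gives a realization by the same formulas. Points lying in no triple are discarded.

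### C.3. From a configuration to a gadget

We use three common rows $1,2,3$. For each triple, create three new columns, one per member, and add the $3\times3$ block on these columns and the common rows.

Suppose the point $P$ has received the columns $c_1,\dots,c_t$. Create new columns $e_0,\dots,e_t$ and new rows $\rho_1,\dots,\rho_t$, and add the $4\times3$ blocks

$$B_j=\{1,2,3,\rho_j\}\times\{e_{j-1},c_j,e_j\},\qquad 1\le j\le t.$$

Declare the cells of $\sigma(P)\times\{e_0,e_t\}$ to be ports. Each column meets at most two blocks, so the overlap is two.

In any state, row $\rho_j$ of $B_j$ vanishes. By Lemma 2.4, the matrix on $B_j$ is either zero or has three nonzero, mutually proportional columns. Two blocks sharing a column carry opposite vectors in it.

If all ports are off, column $e_0$ of $B_1$ vanishes. Then $B_1,\dots,B_t$ carry zero, for every point. The triple blocks therefore carry zero as well. So the construction is a gadget.

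If all ports are on, column $e_0$ of $B_1$ gives a vector $\xi_P$ with support exactly $\sigma(P)$. Each column $c_j$ of a triple block carries a nonzero multiple of $\xi_P$. Admissible matrices have rank at most two, so the $\xi_P$ form a realization.

Conversely, given a realization, put $\xi_P,-\xi_P,-\xi_P$ in the columns $e_{j-1},c_j,e_j$ of $B_j$, with zero in row $\rho_j$. In each triple block, put the vectors of its three points. The first kind of matrix has rank one and no zero column. The second has rank at most two and no zero line, because the three supports cover $\{1,2,3\}$. All are admissible, and they form a state with every port on.

Apply Lemma 4.2 with all ports in one class, and call the result $\mathcal S_F$. It has an ambiguity if and only if the configuration is realizable, that is, if and only if $F$ has a solution. Proposition 2.5 concludes the proof. ∎

## Appendix D. Proof of Theorem 5.1

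### D.1. Upper bound

Let $\mathcal C,\mathcal C'\in\Gamma_{\mathcal S}^M$. Put $\eta=\|\mathcal A(\mathcal C)-\mathcal A(\mathcal C')\|$ and $K=\max(3M^2,\omega)$. List the pairs $(i,c)$ in the order in which they become known. We show by induction that $|C^i_c-C'^i_c|\le K^t\eta$ for the $t$-th pair.

For the rule across blocks, the error is at most $\eta+(\omega-1)K^{t-1}\eta\le K^t\eta$.

For the rule inside a block, write the two vanishing minors as $xw=yz$ and $x'w'=y'z'$, where $x,x'$ are the new entries. Then

$$(x-x')\,w=(y-y')z+y'(z-z')-x'(w-w').$$

Since $|w|\ge1/M$, this gives $|x-x'|\le3M^2K^{t-1}\eta\le K^t\eta$. There are $\sum_i|S^i|$ pairs, which proves part 1.

### D.2. Decompositions with bounded entries

Call $p\in\mathbb Q^2$ *moderate* if $|p_1+p_2|$ and $|p_1-p_2|$ both lie in $[1/4,2]$. Consider the identity

$$\langle p,q\rangle=\tfrac12(p_1+p_2)(q_1+q_2)-\tfrac12(p_1-p_2)(q_2-q_1).$$

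It shows that a matrix $(\langle p_k,q_l\rangle)_{k,l}$ built from moderate vectors is a difference of two rational rank-one matrices whose entries have modulus in $[1/32,2]$. For parts 2 and 3, it therefore suffices to build from moderate vectors a tuple $(D^i)$ with a large entry and a small sum.

### D.3. Exponential lower bound

Take $S^0=\{1\}\times\{1\}$ and $S^j=\{j,j+1\}\times\{j,j+1\}$ for $1\le j\le s$. This tuple is 2-regular. The off-diagonal cells of the blocks and the cell $(s+1,s+1)$ are observable. So the blocks can be completed in the order $S^s,\dots,S^0$, and the tuple is closable.

On $S^0$, take $p=(1,0)$ and $q=(-\tfrac12,0)$. On $S^j$, take

$$p=(1,0),\ (1,2^{-j});\qquad q=(2^{-j},-1),\ (0,-\tfrac12).$$

These vectors are moderate. They give $D^0=(-\tfrac12)$ and $D^j=\operatorname{diag}(2^{-j},-2^{-j-1})$. The sum has one nonzero entry, equal to $-2^{-s-1}$. Hence $\kappa_{32}\ge2^s$, which proves part 2.

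### D.4. Doubly exponential lower bound

Take $s$ gates. Gate $j$ has ports $\alpha_j,\beta_j,\gamma_j$, and also $\delta_j$ if $j<s$. Apply Lemma 4.2 with the classes

$$\Pi_0=\{\alpha_1,\beta_1,\gamma_1,\dots,\gamma_s\},\qquad\Pi_j=\{\delta_j,\alpha_{j+1},\beta_{j+1}\}\quad(1\le j<s).$$

On each line of a gate, the number of blocks plus the number of ports is at most three. So the tuple is 3-regular, with overlap two and $O(s)$ blocks.

*The tuple is identifying.* Consider states in which each class is entirely on or entirely off. We have $\delta_s=0$, so Lemma 3.2 gives $\alpha_s\beta_s=0$, and $\Pi_{s-1}$ is off. Repeating the argument shows that $\Pi_{s-2},\dots,\Pi_0$ are off. By Lemma 4.2, there is no ambiguity.

*There is an approximate ambiguity.* Put $\varepsilon_j=2^{-2^j-1}$, so that $\varepsilon_0=1/4$ and $\varepsilon_j=2\varepsilon_{j-1}^2$. On gate $j$, use (3.1) with $\alpha=\beta=\varepsilon_{j-1}$. All these vectors are moderate, and they give $\gamma_j=1$ and $\delta_j=\varepsilon_j$.

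Fill the added blocks of $\Pi_j$ as in Appendix A, with $\varepsilon=\varepsilon_j$. A link block covering a port $\gamma_j$ carries $\operatorname{diag}(-1,\pm\frac14)$. It is given by the moderate vectors

$$p=(1,0),\ (0,1);\qquad q=(-1,0),\ (0,\pm\tfrac14).$$

Every other added block has at most two rows and exactly one nonzero entry per column, equal to $\pm\varepsilon$. Use $(1,0)$ for its first row and $(1,\varepsilon)$ for its second. For a column, use $\pm(\varepsilon,-1)$ if its nonzero entry is in the first row, and $\pm(0,1)$ otherwise. These vectors are moderate too.

All entries now cancel except $\delta_s=2^{-2^s-1}$, while the entries $\gamma_j$ equal $1$. Section D.2 yields the two required decompositions, which proves part 3. ∎
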